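# The Number of Secret Sequences Needed for Differentially Private Wireless Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FLORAS design of Wei et al. seeks differential privacy (DP) in wireless federated learning by letting each client secretly choose one of $N$ spreading sequences. We determine, up to logarithmic factors, what such a choice can achieve in one round with arbitrary encoders and receivers. There are $K$ clients with $d$-dimensional updates and $n$ channel uses. Each client knows the sign of its channel with advantage $\beta$. Privacy must hold against a base station that knows the channel gains, even if other clients drop out. For sub-Gaussian fading, $1\ll K\ll d$, $n\ge K^2$, $\epsilon\le1$, $\delta\le\epsilon^3/d$ and $N\ge(12/\delta)^4$, the optimal squared error is
$$\min\Big\{1,\ \frac{d}{\min\{\epsilon^2K^2,\ \beta^2\epsilon^2K^2+K\log N\}}\Big\}$$
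up to factors polylogarithmic in $n$ and $1/\delta$. Thus, with no transmitter channel knowledge and polynomial bandwidth, matching a nontrivial trusted-curator error requires $N=\exp(\tilde\Omega(\epsilon^2K))$. The converse rests on a Fisher information inequality for signals superposed with random signs, which we prove using von Neumann entropy.

## I. Introduction

In each round of federated learning (FL), a server needs the average of its clients' updates. Over-the-air computation (AirComp) obtains this average from the superposition of simultaneous wireless transmissions [2].

The receiver noise can also protect the clients. For updates in the unit ball, the optimal squared error with a trusted curator is about $d/(\epsilon^2K^2)$ [3]. If every client privatizes its update separately, it is about $d/(\epsilon^2K)$ [4]. We call these the *central* and *local* rates. With channel state information at the transmitters (CSIT), weak signals add coherently, and AirComp attains the central rate with no randomness at the clients [5].

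Wei et al. [1] proposed FLORAS to remove the need for CSIT. Each client spreads a pilot and its update with one of $N$ orthogonal sequences, and the base station (BS) is not told which. The $\gamma=N-K$ unused sequences inject Cauchy noise of scale $\gamma$ into a prescribed decoder. The stated one-round privacy loss is $O(1/\gamma)$, which corresponds to the central rate.

That analysis concerns the output of one decoder. Remarks 2, 3 and 5 of [1] raise three extensions: partial CSIT, non-orthogonal sequences, and more capable receivers. We allow all three, together with nonlinear encoders, and ask how large $N$ must be.

Our contributions are the following.

- **An inequality for superposition without CSIT.** For product-distributed binary data and arbitrary encoders, the Fisher information trace at the BS is at most a logarithmic factor times the sum of the clients' single-user mutual informations. This improves the general bound of [6], [7] by a factor of nearly $K$.
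- **A lower bound on $N$.** Let $\epsilon\le1$ and $\delta\le\epsilon^3/d$. Suppose there is no CSIT, the BS knows the gains, and privacy survives dropouts. Then the error $\alpha$ satisfies $\alpha^2+1/K\gtrsim\min\{1,d/(K\log(2N)\log(2n))\}$. For FLORAS and its non-orthogonal extension, a similar bound needs neither dropouts nor known gains.
- **A matching construction.** Under sub-Gaussian fading, a design based on shifted random sequences attains this bound up to logarithms, down to the central rate. Extending both bounds to partial CSIT gives the formula in the abstract, in the parameter range stated there.

Section II reviews related work and Section III gives the model. Sections IV and V describe and analyze the construction. Section VI presents the lower bounds, and Section VII concludes. The longer proofs are in the appendices.

## II. Related Work

### A. AirComp for FL

Phase knowledge alone suffices for coherent aggregation [8]. Without it, one can encode values in the received energy [9], [10], [11]. Our decoder is a second-order statistic of this kind. Negative results are known for particular signaling formats, such as amplify-and-forward over zero-mean fading [12].

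For arbitrary encoders, the closest converse is that of Lee, Barnes and Özgür [7]. It uses the bound of Fisher information by mutual information from [6]. Since it also holds for coherent channels, it cannot detect the loss of CSIT.

Our proof borrows from quantum metrology the idea of optimizing over purifications [13], [14]. It also uses Lieb's theorem in the form given by Tropp [15].

### B. Differential Privacy for FL

Privacy from channel noise with CSIT is studied in [5], [16]. Canonne, Su and Vadhan [17] show that a trusted curator can answer $d$ counting queries with logarithmically many random bits in expectation, at some cost in accuracy. Kalinin and Pagh [18] study the distinction between public and private randomness. In our setting the channel supplies unlimited randomness, yet the clients still need many secret bits.

Our construction draws on the privacy of Gaussian projections [19]. It also uses the soft-covering approach to covert communication [20], [21].

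## III. System Model

Logarithms are natural, and $c,C>0$ denote absolute constants.

### A. FL Model

We study one round with a publicly known group of $K$ clients, so there is no amplification by sampling. Client $k$ holds a clipped update $x_k\in\mathbb R^d$ with $\|x_k\|\le1$. The BS wants $\bar x=K^{-1}\sum_kx_k$.

### B. Communication Model

Client $k$ holds a secret $r_k\in[N]$. This represents all of its private randomness, including any artificial noise. There is also public randomness $\pi$. The joint law of $(r_1,\dots,r_K,\pi)$ is arbitrary, so shared keys are allowed.

The client transmits $X_k=f_k(x_k,r_k,\pi)\in\mathbb R^n$, where $f_k$ is any measurable map. If the clients in $\mathcal S\subseteq[K]$ transmit, the BS receives
$$Y=\sum_{k\in\mathcal S}h_kX_k+Z,\qquad Z\sim\mathcal N(0,I_n).$$
The updates, the pair $(r,\pi)$, the gains and the noise are mutually independent. The *view* of the BS is $\mathcal V=(\pi,h_1,\dots,h_K,Y)$. We impose no power constraint.

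**Assumption 1 (Sign knowledge).** The gains are independent, and $h_k=b_k|h_k|$, where $b_k\in\{\pm1\}$ is independent of $|h_k|$ and has mean $\beta\in[0,1]$.

The case $\beta=0$ is symmetric fading without CSIT. It includes the real part of Rayleigh fading used in [1]. A general $\beta$ describes the effective channel after the client multiplies its signal by a sign estimate that is correct with probability $(1+\beta)/2$.

**Assumption 2 (Light tails; used only for constructions).** The gains are identically distributed, $\mathbb Eh_k^2=1$, and $\mathbb P(|h_k|>u)\le2e^{-u^2/2}$ for all $u\ge0$.

A scheme is *$\alpha$-accurate* if, when all clients transmit, its estimate $\hat x(\mathcal V)$ satisfies $\mathbb P(\|\hat x-\bar x\|\le\alpha)\ge2/3$ for all inputs.

In this notation, FLORAS transmits
$$X_k=(p_0,\sqrt\rho\,x_k)\otimes a_{r_k},\tag{1}$$
where $p_0$ is the pilot, $\rho$ is the data energy, and $a_1,\dots,a_N$ are orthonormal. We treat its normalization constants as fixed.

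## IV. SHADES

We call our design SHADES, for **SH**ifted r**A**n**D**om s**E**quence**S**.

### A. Algorithm Design

Let $L\ge d$ be a power of two. Index the coordinates of $\mathbb R^L$ by the field $\mathbb F_L$, viewed also as a binary vector space with inner product $\langle\cdot,\cdot\rangle$. Fix distinct $z_1,\dots,z_d\in\mathbb F_L$ and define
$$(O_ig)(v)=(-1)^{\langle z_i^3,v\rangle}g(v+z_i),\qquad M(x)=\sum_{i=1}^dx_iO_i .$$
Each $O_i$ is a signed permutation matrix. The cube map is the one used in Gold sequences [22].

**Step 1: Sequence lists.** The public randomness consists of independent vectors $g_{k,r}\sim\mathcal N(0,I_L)$, for $k\in[K]$ and $r\in[N]$.

**Step 2: Secret selection.** Each client independently draws a uniform $r_k$ and sets $g_k=g_{k,r_k}$.

**Step 3: Transmission.** Client $k$ sends $X_k=K^{-1/2}(g_k,M(x_k)g_k)$, using $n=2L$ channel uses.

**Step 4: Decoding.** The BS splits $Y$ into halves $(Y_0,Y_1)$ and outputs $\hat x_i=Y_1^TO_iY_0/L$.

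### B. Preliminary Analysis

The next lemma shows that $M(x)$ spreads its energy over many directions for every $x$.

**Lemma 1.** We have $\operatorname{tr}(O_i^TO_j)=L\,\mathbf 1\{i=j\}$ and $\operatorname{tr}[(M(x)^TM(x))^2]\le3L\|x\|^4$.

*Proof.* Up to sign, a product of the $O_i$ and their transposes shifts by $\sum z_i$ and modulates by $\sum z_i^3$. Its trace is $\pm L$ if both sums vanish, and zero otherwise. Together with $O_i^TO_i=I$, this gives the first claim.

In characteristic two,
$$u^3+v^3+w^3+(u+v+w)^3=(u+v)(u+w)(v+w).$$
Hence a product of four factors has nonzero trace only when its indices agree in pairs. There are three pairings, each contributing at most $L\|x\|^4$. ∎

**Remark 1 (Relation to FLORAS).** Like FLORAS, this design sends a pilot and spreads the update linearly. Its sequences are not orthogonal, so $N$ can be much larger than the bandwidth. The decoder uses neither the lists nor the gains.

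## V. Differential Privacy Analysis

### A. Preliminaries

Write $P\approx_{\epsilon,\delta}Q$ if $P(A)\le e^\epsilon Q(A)+\delta$ and $Q(A)\le e^\epsilon P(A)+\delta$ for all events $A$. Throughout, $0<\epsilon,\delta\le1$ and $\ell=\log(12/\delta)$.

**Definition 1.** A scheme is *$(\epsilon,\delta)$-private with threshold $t$* if, for every $\mathcal S$ with $|\mathcal S|\ge t$, any two inputs differing at one client give laws of $\mathcal V$ related by $\approx_{\epsilon,\delta}$. It is *dropout-robust* if this holds with $t=1$.

This is client-level DP against every receiver. The threshold $t=K$ protects a client only when all the others transmit.

### B. Client-level Differential Privacy

**Theorem 1.** Under Assumptions 1 and 2, the following schemes are $(\epsilon,\delta)$-private and dropout-robust.

(a) SHADES, provided that
$$d\le L\le\frac{\epsilon^2K^2}{1600\,\ell^4},\qquad \log N\ge\frac{8\ell L}{K}+2\ell .$$
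Its error satisfies $\mathbb E\|\hat x-\bar x\|^2\le15/K+38d/L$.

(b) For $\beta>0$, the uncoded scheme $X_k=\epsilon x_k/(8\ell)$, with $n=d$ and $N=1$. It has a decoder with
$$\mathbb E\|\hat x-\bar x\|^2\le\frac{16}{\beta^2}\Big(\frac1K+\frac{64\ell^2d}{\epsilon^2K^2}\Big).$$

*Proof.* See Appendix A. ∎

Part (b) is the familiar coherent method [5], [8], included for comparison. Part (a) shows that secret bits can take the place of channel knowledge. The squared error falls as $1/\log N$ until it is within a factor $O(\ell^4)$ of the central rate.

## VI. Lower Bounds

### A. Superposition Without CSIT

For $\theta\in\mathbb R^d$, let $P_\theta(\xi)\propto e^{\theta^T\xi}$ on $\Omega=\{\pm1\}^d$. Let $\xi_1,\dots,\xi_K$ be independent samples, with scores $s_k=\xi_k-\tanh\theta$. For an observation $U$ generated from these samples, the trace of the Fisher information is
$$\mathcal I_\theta(U)=\mathbb E\Big\|\mathbb E\Big[\sum_ks_k\,\Big|\,U\Big]\Big\|^2 .$$
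Define the increasing concave function
$$\Phi_m(J)=J\big(3+\log(1+2m/J)\big),\qquad\Phi_m(0)=0 .$$

**Theorem 2.** Let $w_k:\Omega\to\mathbb R^n$ be arbitrary maps, each with range in a subspace of dimension at most $m$. Let $b_1,\dots,b_K$ be independent uniform signs, and let $Y=\sum_kb_kw_k(\xi_k)+Z$. Then
$$\mathcal I_\theta(Y,b)\le\sum_{k=1}^K\Phi_m(J_k),\qquad J_k=I(\xi_k;\,w_k(\xi_k)+Z).$$

*Proof.* See Appendix B. ∎

The method of [6], [7] gives $2K\sum_kJ_k$, which has the right order for weak coherent signals. Theorem 2 says that random signs remove the factor $K$, even when the receiver knows them. An informative superposition therefore requires signals that would be informative if heard alone.

**Remark 2 (The logarithm is necessary).** Take $\theta=0$ and $K=n=2^d$. Let $w_k(\xi)$ be the standard basis vector indexed by $\xi$, so that $J_k\le1/2$. The statistic $T_i=\sum_{\xi\in\Omega}\xi_iY_\xi^2$ satisfies $\mathbb E[T_i\sum_ks_{k,i}]=K$. Expanding the squares gives $\mathbb ET_i^2=K+2(K-1)+4K+2K\le9K$. By Cauchy–Schwarz, $\mathcal I_0(Y,b)\ge K\log_2(n)/9$.

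### B. The Tradeoff Between Sequences and Accuracy

**Theorem 3.** Let Assumption 1 hold and let $\delta\le\epsilon^3/d$. Every $\alpha$-accurate scheme that is $(\epsilon,\delta)$-private with threshold $t\in[K]$ satisfies
$$\alpha^2+\frac1K\ge c\,\min\Big\{1,\ \frac{d}{\min\{\epsilon^2K^2,\ \beta^2\epsilon^2K^2+K\log(2N^t)\log(2n)\}}\Big\}.$$

**Theorem 4.** Let Assumptions 1 and 2 hold. Suppose that $C\le K\le d/C$ for a sufficiently large $C$, and that $n\ge K^2$, $\delta\le\epsilon^3/d$ and $\log N\ge4\ell$. Put
$$G=\min\{\epsilon^2K^2,\ \beta^2\epsilon^2K^2+K\log N\}.$$
The infimum $\alpha_*$ of the errors of dropout-robust $(\epsilon,\delta)$-private schemes satisfies
$$\frac{c}{\log(2n)}\min\{1,d/G\}\ \le\ \alpha_*^2\ \le\ C\ell^4\min\{1,d/G\}.$$

*Proof of Theorems 3 and 4.* See Appendix C. ∎

The condition $n\ge K^2$ asks for no more bandwidth than FLORAS uses, since $K\le d$.

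Suppose that $\beta=0$ and $CK\le d=o(\epsilon^2K^2)$, so that the central error tends to zero. A dropout-robust scheme that attains it within a constant factor needs
$$\log(2N)=\Omega\big(\epsilon^2K/\log(2n)\big).$$
In contrast, when $\beta$ is a positive constant, $N=1$ suffices up to logarithmic factors in the error.

For $N=1$ the threshold plays no role in Theorem 3. Thus, without CSIT and at constant $\epsilon$, channel noise alone improves on the local rate by at most a logarithmic factor, once that rate exceeds $1/K$.

We next return to the setting of [1].

**Corollary 1 (FLORAS against general receivers).** Let Assumption 1 hold with $\beta=0$ and $\mathbb Eh_k^2\le1$, and let $\delta\le\epsilon^3/d$. Consider the encoders (1) with any fixed unit vectors $a_1,\dots,a_N$, any pilot and any assignment rule. Assume only that $Y$ itself is $(\epsilon,\delta)$-DP when all $K$ clients transmit. Then every $\alpha$-accurate decoder satisfies
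$$\alpha^2+\frac1K\ge c\,\min\Big\{1,\frac{d}{K\log(2d)\log(2N(1+\rho))}\Big\}.$$

*Proof.* See Appendix C. ∎

With polynomially many sequences and polynomial power, FLORAS therefore cannot retain the central rate against general receivers as $K$ grows at constant $\epsilon$. Non-orthogonal sequences do not change this conclusion.

## VII. Conclusion

For dropout-robust private aggregation in the range of Theorem 4, a secret choice among $N$ sequences contributes $K\log N$ to the denominator of the squared error, up to logarithmic factors. Imperfect sign knowledge contributes $\beta^2\epsilon^2K^2$. Combining the two gives essentially no more than the better one.

The results concern one round and information-theoretic privacy. We have not closed the logarithmic gaps. We also leave open whether general nonlinear schemes need exponentially many sequences when $t=K$.

## Appendix A. Proof of Theorem 1

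### A. Lemmas

**Lemma 2.** Let $\Sigma\succeq0$ satisfy $\|\Sigma\|_F\le\epsilon/(8\ell)$. Put $P=\mathcal N(0,I+\Sigma)$ and $Q=\mathcal N(0,I)$.

(a) We have $P\approx_{\epsilon/2,\,e^{-\ell}}Q$.

(b) If $W_1,\dots,W_N$ are independent $\mathcal N(0,\Sigma)$ vectors, then
$$\mathbb E\,\mathrm{TV}\Big(\frac1N\sum_r\mathcal N(W_r,I),\,P\Big)\le\sqrt{e^{2\operatorname{tr}\Sigma}/N}.$$

*Proof.* Let $\lambda_j$ be the eigenvalues of $\Sigma$.

(a) Put $u=4\ell/\epsilon$, so that $u\lambda_j\le1/2$. We use $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$. For $v=\pm u$,
$$\log\mathbb E_P(dQ/dP)^v=\tfrac12\sum_j\big[v\log(1+\lambda_j)-\log(1+v\lambda_j)\big]\le u^2\|\Sigma\|_F^2\le\tfrac14 .$$
By Markov's inequality, both $P(dP/dQ>e^{\epsilon/2})$ and $Q(dQ/dP>e^{\epsilon/2})$ are at most $e^{1/4-(u-1)\epsilon/2}\le e^{-\ell}$.

(b) The mixture has density $N^{-1}\sum_r\Lambda_{W_r}$ relative to $Q$, where $\Lambda_w(y)=e^{w^Ty-\|w\|^2/2}$. Its mean is $dP/dQ$, and $\int\Lambda_w^2\,dQ=e^{\|w\|^2}$. The expected squared $L^2(Q)$ distance from the mean is therefore at most
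$$\frac1N\mathbb Ee^{\|W_1\|^2}=\frac1N\prod_j(1-2\lambda_j)^{-1/2}\le\frac{e^{2\operatorname{tr}\Sigma}}N,$$
since $\lambda_j\le1/4$. Cauchy–Schwarz gives the claim. ∎

### B. Proof of Theorem 1

Assumption 2 gives $\mathbb Eh_k^4\le16$, and Hölder's inequality then gives $\mathbb E|h_k|\ge1/4$. Also, $h_k^2\le2\ell$ except with probability $2e^{-\ell}$.

*Privacy in (a).* It suffices to consider the triple formed by client $k$'s list, $h_k$ and $h_kX_k+Z$. The full view is obtained from this triple using independent randomness.

Fix $h_k$ with $h_k^2\le2\ell$. The $N$ possible values of $h_kX_k$ are independent centered Gaussian vectors. Their covariance $\Sigma$ has the same nonzero eigenvalues as $h_k^2K^{-1}(I+M(x_k)^TM(x_k))$. By Lemma 1,
$$\operatorname{tr}\Sigma\le\frac{4\ell L}K,\qquad\|\Sigma\|_F\le\frac{2\ell\sqrt{6L}}K\le\frac{\epsilon}{8\ell}.$$
The distance in Lemma 2(b) is thus at most $e^{-\ell}$.

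Let $R_x$ be the law of the triple when $x_k=x$, and let $R_\varnothing$ be its law when the client is silent. Combining both parts of Lemma 2 with the exceptional event for $h_k$ gives
$$R_x(A)\le e^{\epsilon/2}R_\varnothing(A)+4e^{-\ell},\qquad R_\varnothing(A)\le e^{\epsilon/2}R_{x'}(A)+(3+\sqrt e)e^{-\ell}.$$
Hence $R_x(A)\le e^\epsilon R_{x'}(A)+12e^{-\ell}$, and $12e^{-\ell}=\delta$.

*Accuracy in (a).* Condition on the gains, and put $\tilde x=K^{-1}\sum_kh_k^2x_k$ and $v=1+K^{-1}\sum_kh_k^2$. The vectors $Y_1$ and $O_iY_0$ are centered and jointly Gaussian, with
$$\operatorname{Cov}(O_iY_0)=vI,\qquad\operatorname{tr}\operatorname{Cov}(Y_1)\le Lv,\qquad T:=\mathbb E[Y_1(O_iY_0)^T]=M(\tilde x)O_i^T .$$
Lemma 1 gives $\operatorname{tr}T=L\tilde x_i$ and $\operatorname{tr}T^2\le\|T\|_F^2\le Lv^2$. So $\hat x_i$ has conditional mean $\tilde x_i$. By the Gaussian fourth-moment formula, its conditional variance is
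$$L^{-2}\big(v\operatorname{tr}\operatorname{Cov}(Y_1)+\operatorname{tr}T^2\big)\le2v^2/L.$$
The claim follows from $\mathbb Ev^2\le19$ and $\mathbb E\|\tilde x-\bar x\|^2\le15/K$.

*Part (b).* Put $\tau=\epsilon/(8\ell)$. The estimate $Y/(K\tau\,\mathbb Eh_1)$ is unbiased. Since $\mathbb Eh_1\ge\beta/4$ and $\operatorname{Var}h_1\le1$, it has the stated error.

If $h_k^2\le2\ell$, changing $x_k$ shifts $Y$ by a vector of norm $\Delta\le2\tau\sqrt{2\ell}$. The privacy loss has law $\mathcal N(\Delta^2/2,\Delta^2)$, and $\Delta^2/2+\Delta\sqrt{2\ell}\le\epsilon$. The total failure probability is at most $3e^{-\ell}\le\delta$. ∎

## Appendix B. Proof of Theorem 2

Fix $\theta$, and write $P=P_\theta$ and $s(\xi)=\xi-\tanh\theta$. Let $D_i$ be the diagonal $\Omega\times\Omega$ matrix with entries $s_i(\xi)$. For a map $w:\Omega\to\mathbb R^n$, define
$$\Gamma_w(\xi,\xi')=\sqrt{P(\xi)P(\xi')}\;e^{-\|w(\xi)-w(\xi')\|^2/8}.$$
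If $\psi$ is the square root of the standard Gaussian density, then
$$\int\psi(y-u)\psi(y-u')\,dy=e^{-\|u-u'\|^2/8}.\tag2$$
So $\Gamma_w$ is positive semidefinite with trace one. Its von Neumann entropy is $S(\Gamma_w)=-\operatorname{tr}\Gamma_w\log\Gamma_w$.

We use three published facts.

- **(F1)** For a fixed symmetric $H$ and a bounded random symmetric $X$, $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp(H+\log\mathbb Ee^X)$ [15, Corollary 3.3].
- **(F2)** For unit vectors $u_\xi$, put $\Gamma^p=\sum_\xi p(\xi)u_\xi u_\xi^T$. Then $\operatorname{tr}\Gamma^p(\log\Gamma^p-\log\Gamma^q)\le D(p\|q)$. This is monotonicity of quantum relative entropy [23].
- **(F3)** For square-integrable $W$, $I(W;W+Z)=\frac12\int_0^1\mathbb E\|W-\mathbb E[W\mid\sqrt u\,W+Z]\|^2\,du$, and the integrand is nonincreasing [24].

### A. Lemmas

The first lemma is the only place where the random signs are used.

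**Lemma 3.** Let $B_{k,i}$ be any real matrices with $B_{k,i}+B_{k,i}^T=2D_i$. Then
$$\mathcal I_\theta(Y,b)\le\sum_{k,i}\operatorname{tr}\big(B_{k,i}\Gamma_{w_k}B_{k,i}^T\big).$$

*Proof.* Work in the real $L^2$ space of $\Omega^K\times\{\pm1\}^K\times\mathbb R^n$, with counting measure, uniform probability and Lebesgue measure on the three factors. The square root of the joint density is
$$\Psi(\xi_1,\dots,\xi_K,b,y)=\psi\Big(y-\sum_kb_kw_k(\xi_k)\Big)\prod_k\sqrt{P(\xi_k)} .$$
For a matrix $B$, let $B^{(k)}$ denote its action on the variable $\xi_k$.

Fix $i$, drop it from $B_{k,i}$, and put $F=\mathbb E[\sum_ks_{k,i}\mid Y,b]$. Since $F$ depends only on $(y,b)$, we have $\langle F\Psi,R^{(k)}\Psi\rangle=0$ for every antisymmetric $R$. Therefore
$$\mathbb EF^2=\Big\langle F\Psi,\sum_kD_i^{(k)}\Psi\Big\rangle=\Big\langle F\Psi,\sum_kB_k^{(k)}\Psi\Big\rangle .$$
As $\|F\Psi\|^2=\mathbb EF^2$, Cauchy–Schwarz gives $\mathbb EF^2\le\|\sum_kB_k^{(k)}\Psi\|^2$.

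We claim that the summands are orthogonal. For $k\ne l$, (2) gives
$$\langle B_k^{(k)}\Psi,B_l^{(l)}\Psi\rangle=\sum_{\xi,\xi',\zeta,\zeta'}B_k(\xi,\xi')B_l(\zeta,\zeta')\sqrt{P(\xi)P(\xi')P(\zeta)P(\zeta')}\;\kappa,$$
where
$$\kappa=\mathbb E_b\exp\Big(-\tfrac18\big\|b_k(w_k(\xi')-w_k(\xi))-b_l(w_l(\zeta')-w_l(\zeta))\big\|^2\Big).$$
Exchanging $\xi$ and $\xi'$ has the same effect as flipping $b_k$, so it leaves $\kappa$ unchanged. The same holds separately for $\zeta$ and $\zeta'$. We may thus replace both $B_k$ and $B_l$ by their symmetric part $D_i$. Only terms with $\xi=\xi'$ and $\zeta=\zeta'$ remain. For these, $\kappa=1$, and the sum equals $(\mathbb Es_i)^2=0$.

Finally, (2) gives $\|B_k^{(k)}\Psi\|^2=\operatorname{tr}(B_k\Gamma_{w_k}B_k^T)$. Sum over $k$ and $i$. ∎

**Lemma 4.** For $\Gamma=\Gamma_w$, there are real matrices $B_i$ with $B_i+B_i^T=2D_i$ and
$$\sum_i\operatorname{tr}(B_i\Gamma B_i^T)\le2S(\Gamma).$$

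*Proof.* Use an orthonormal eigenbasis of $\Gamma$, with eigenvalues $\lambda_a$. Set
$$(B_i)_{aa'}=\frac{2\lambda_a}{\lambda_a+\lambda_{a'}}(D_i)_{aa'},$$
where the fraction is read as $1$ if both eigenvalues vanish. Then $B_i+B_i^T=2D_i$. Symmetrizing in $a,a'$ gives
$$Q_i:=\operatorname{tr}(B_i\Gamma B_i^T)=\sum_{\lambda_a,\lambda_{a'}>0}\frac{2\lambda_a\lambda_{a'}}{\lambda_a+\lambda_{a'}}(D_i)_{aa'}^2 .$$

Now work on the range of $\Gamma$. With $e_\xi$ the standard basis vectors, define
$$u_\xi=\frac{\Gamma^{1/2}e_\xi}{\sqrt{P(\xi)}},\qquad(A_i)_{aa'}=\frac{2\sqrt{\lambda_a\lambda_{a'}}}{\lambda_a+\lambda_{a'}}(D_i)_{aa'} .$$
The $u_\xi$ are unit vectors. For $\xi\sim P$, they satisfy $\mathbb E\,u_\xi u_\xi^T=\Gamma$ and $\mathbb E[s_iu_\xi u_\xi^T]=\Gamma^{1/2}D_i\Gamma^{1/2}$. Consequently
$$\mathbb E[s_i\,u_\xi^TA_iu_\xi]=Q_i=\mathbb E[u_\xi^TA_i^2u_\xi].$$

Let $H_\xi=\log\Gamma+\sum_i(s_iA_i-A_i^2/2)$. The $s_i$ are independent and centered, and each lies in an interval of length two. Hoeffding's lemma, applied to each eigenvalue of $A_i$, gives $\log\mathbb Ee^{s_iA_i}\preceq A_i^2/2$. Applying (F1) once for each $i$, with monotonicity of the trace exponential, yields $\mathbb E\operatorname{tr}e^{H_\xi}\le\operatorname{tr}\Gamma=1$. Hence
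$$\tfrac12\sum_iQ_i-S(\Gamma)=\mathbb E[u_\xi^TH_\xi u_\xi]\le\mathbb E\log\operatorname{tr}e^{H_\xi}\le0 .\qquad∎$$

**Lemma 5.** If the range of $w$ lies in an $m$-dimensional subspace and $J=I(\xi;w(\xi)+Z)$, then $2S(\Gamma_w)\le\Phi_m(J)$.

*Proof.* We may assume that $n=m$. Define $\Gamma^p$ as in (F2), using the vectors $u_\xi$ from Lemma 4. Let $p_V$ be the posterior of $\xi$ given $V=w(\xi)+Z$. Since $\mathbb E\Gamma^{p_V}=\Gamma^P=\Gamma_w$, averaging (F2) gives
$$S(\Gamma_w)-\mathbb ES(\Gamma^{p_V})\le\mathbb ED(p_V\|P)=J.\tag3$$

To bound $S(\Gamma^p)$, define unit vectors $\phi(v)\in\ell^2(\mathbb N_0^m)$, the coherent states, by
$$\phi(v)_{j_1,\dots,j_m}=\prod_{a=1}^me^{-v_a^2/8}\frac{(v_a/2)^{j_a}}{\sqrt{j_a!}} .$$
They satisfy $\langle\phi(v),\phi(v')\rangle=e^{-\|v-v'\|^2/8}$. So the vectors $\phi_\xi=\phi(w(\xi)-\mathbb E_pw)$ have the same Gram matrix as the $u_\xi$. It follows that $\sum_\xi p(\xi)\phi_\xi\phi_\xi^T$ has the same nonzero eigenvalues as $\Gamma^p$.

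The diagonal of this operator is a mixture of product Poisson laws on $\mathbb N_0^m$. Its coordinate means sum to $\nu_p=\frac14\mathbb E_p\|w-\mathbb E_pw\|^2$. The von Neumann entropy is at most the Shannon entropy of the diagonal. For a given $\nu_p$, the latter is largest for independent geometric coordinates with equal means. Thus
$$S(\Gamma^p)\le m\log\Big(1+\frac{\nu_p}m\Big)+\nu_p\log\Big(1+\frac m{\nu_p}\Big)\le\nu_p\Big(1+\log\Big(1+\frac m{\nu_p}\Big)\Big).$$
The last expression is increasing and concave in $\nu_p$, and (F3) gives $\mathbb E\nu_{p_V}\le J/2$. Substituting in (3),
$$S(\Gamma_w)\le J+\tfrac J2\big(1+\log(1+2m/J)\big)=\tfrac12\Phi_m(J).\qquad∎$$

### B. Proof of Theorem 2

Apply Lemma 4 to each $w_k$, and insert the resulting matrices in Lemma 3. This gives $\mathcal I_\theta(Y,b)\le2\sum_kS(\Gamma_{w_k})$. Lemma 5 completes the proof. ∎

## Appendix C. Proofs of Theorems 3 and 4 and Corollary 1

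In this appendix, random inputs are $x_k=\xi_k/\sqrt d$, with independent $\xi_k\sim P_\theta$.

### A. Lemmas

Both lemmas use standard arguments. The second follows the approach of [25].

**Lemma 6.** Let $\xi\sim P_\theta$ and $\delta\le\epsilon^3/d$. Suppose that the conditional laws $R_\xi$ of $U$ satisfy $R_\xi\approx_{\epsilon,\delta}R_{\xi'}$ for all $\xi,\xi'$. Then
$$I(\xi;U)\le45\epsilon^2,\qquad\mathbb E\|\mathbb E[s(\xi)\mid U]\|^2\le90\epsilon^2 .$$

*Proof.* Let $R=\mathbb ER_\xi$ and $\Lambda=dR_\xi/dR$. Then $R_\xi\approx_{\epsilon,\delta}R$ and $\Lambda\le1/P_\theta(\xi)$. The first property shows that both $R_\xi(\Lambda>e^{2\epsilon})$ and $R(\Lambda<e^{-2\epsilon})$ are at most $\delta/(1-e^{-\epsilon})\le2\delta/\epsilon$.

Write $I(\xi;U)=\mathbb E\int(\Lambda\log\Lambda-\Lambda+1)\,dR$, and split the integral into three regions.

- Where $|\log\Lambda|\le2\epsilon$, the integrand is at most $(\Lambda-1)^2\le41\epsilon^2$.
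- Where $\Lambda>e^{2\epsilon}$, it is at most $\Lambda\log(1/P_\theta(\xi))$. This region contributes at most $2\delta H(\xi)/\epsilon\le2\delta d/\epsilon$.
- Where $\Lambda<e^{-2\epsilon}$, it is at most one. This region contributes at most $2\delta/\epsilon$.

The total is at most $45\epsilon^2$.

Hoeffding's lemma gives $\mathbb Ee^{v^Ts}\le e^{\|v\|^2/2}$. For any law $p$ on $\Omega$, the variational formula for relative entropy with $v=\mathbb E_ps$ then gives $\|\mathbb E_ps\|^2\le2D(p\|P_\theta)$. Apply this to the posterior given $U$ and average. ∎

**Lemma 7.** Every $\alpha$-accurate scheme satisfies
$$\alpha^2+1/K\ge c\min\{1,\ d/\sup_\theta\mathcal I_\theta(\mathcal V)\}.$$

*Proof.* Put $a=\alpha+\sqrt{6/K}$ and $\sigma=e^{9/2}a$. If $\sigma^2>1/2$, the claim holds for small $c$. Otherwise draw $\theta\sim\mathcal N(0,\sigma^2I_d)$.

We have $\mathbb E\|\bar x-\tanh\theta/\sqrt d\|^2\le1/K$. By accuracy and Markov's inequality, the event
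$$\|\sqrt d\,\hat x-\tanh\theta\|\le a\sqrt d$$
has probability at least $1/2$.

Since $\cosh^2u\le e^{u^2}$, the density of $\tanh\theta$ is at most $(2\pi\sigma^2)^{-d/2}$. A ball of radius $a\sqrt d$ has volume at most $(2\pi ea^2)^{d/2}$. If $\theta$ and $\mathcal V$ were independent, the same event would therefore have probability at most $e^{-4d}$. Data processing gives
$$I(\theta;\mathcal V)\ge2d-\log2\ge d.$$

Let $q_\theta(v)$ be the density of $\mathcal V$ relative to its law at $\theta=0$. It is a finite mixture over the inputs. It is smooth and positive in $\theta$, and $\nabla_\theta\log q_\theta(v)=\mathbb E_\theta[\sum_ks_k\mid\mathcal V=v]$.

The Gaussian logarithmic Sobolev inequality [26] states that $\operatorname{Ent}(f)\le\frac{\sigma^2}2\mathbb E[\|\nabla f\|^2/f]$. Apply it to $\theta\mapsto q_\theta(v)$ and integrate over $v$. This gives $I(\theta;\mathcal V)\le\frac{\sigma^2}2\sup_\theta\mathcal I_\theta(\mathcal V)$. The claim follows from $\sigma^2\le C(\alpha^2+1/K)$. ∎

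### B. Proof of Theorem 3

Fix $\theta$, and write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

*The central bound.* When all clients transmit, the channel from $\xi_k$ to $\mathcal V$ is a mixture of private channels. Lemma 6 gives
$$\|\mathbb E[s_k\mid\mathcal V]\|_{L^2}\le\sqrt{90}\,\epsilon.\tag4$$
Thus $\mathcal I_\theta(\mathcal V)\le90\epsilon^2K^2$.

*Single-user information.* Put $\bar J_k=I(\xi_k;h_kX_k+Z\mid h_k,r_k,\pi)$. Choose $\mathcal S\ni k$ of size $t$, and set the other inputs in $\mathcal S$ to zero. The resulting view and the $t$ secrets $r_{\mathcal S}$ determine $(h_kX_k+Z,h_k,r_k,\pi)$. By Lemma 6 and the chain rule,
$$\bar J_k\le45+t\log N.\tag5$$

*Separating the coherent part.* Generate the signs from independent Bernoulli$(\beta)$ variables $\eta_k$. Set $b_k=1$ if $\eta_k=1$, and let $b_k$ be uniform otherwise.

Given the gains, $\eta_k$ is independent of $(\xi_k,\pi,Y)$, and $\mathbb E[\eta_k\mid h_k]\le2\beta$. Hence (4) gives
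$$\Big\|\mathbb E\Big[\sum_k\eta_ks_k\,\Big|\,\mathcal V\Big]\Big\|_{L^2}\le2\sqrt{90}\,\beta\epsilon K.\tag6$$

For the remaining clients, reveal all $\eta_k$, all secrets, and the inputs of the clients with $\eta_k=1$. This can only increase the norm of a conditional expectation. Condition on these variables, on $\pi$ and on all $|h_k|$, and subtract the known signals. What remains is the setting of Theorem 2, with $w_k(\xi)=|h_k|f_k(\xi/\sqrt d,r_k,\pi)$.

The mutual information associated with this $w_k$ has average $\bar J_k$. Since $\Phi_n$ is nonnegative and concave,
$$\Big\|\mathbb E\Big[\sum_k(1-\eta_k)s_k\,\Big|\,\mathcal V\Big]\Big\|_{L^2}^2\le\sum_k\Phi_n(\bar J_k).\tag7$$
Combining (5), (6) and (7),
$$\mathcal I_\theta(\mathcal V)\le C\big(\beta^2\epsilon^2K^2+K\log(2N^t)\log(2n)\big).$$
This bound and the central bound hold for every $\theta$. Lemma 7 now proves the theorem. ∎

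### C. Proof of Theorem 4

For the lower bound, apply Theorem 3 with $t=1$. Its right side is at least $c\min\{1,d/K^2\}$. This is at least $2/K$ when $C\le K\le d/C$, so the term $1/K$ can be absorbed. The denominator in Theorem 3 is $O(G\log(2n))$.

For the upper bound, note that mean squared error $v$ implies $\sqrt{3v}$-accuracy. The silent scheme with $\hat x=0$ has error at most one. Put
$$L_*=\min\Big\{\frac{\epsilon^2K^2}{1600\ell^4},\ \frac{K\log N}{16\ell}\Big\}.$$
If $L_*\ge2d$, use Theorem 1(a) with a power of two $L\in(L_*/2,L_*]$. Its conditions hold because $\log N\ge4\ell$, and $2L\le K^2\le n$. Otherwise use the silent scheme. Since $K\le d$, both cases give
$$\alpha_*^2\le\frac{C\ell^4d}{\min\{\epsilon^2K^2,K\log N\}}.$$

For $\beta>0$ we also have $\alpha_*^2\le C\ell^2d/(\beta^2\epsilon^2K^2)$. This follows from Theorem 1(b) if $d\le K^2$, and from the silent scheme otherwise. Finally, $G\le\beta^2\epsilon^2K^2+\min\{\epsilon^2K^2,K\log N\}$, so the best of these schemes proves the claim. ∎

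### D. Proof of Corollary 1

Set all inputs except $x_k$ to zero. Although all clients transmit, the data slots of $Y$ then contain only
$$V=h_k\sqrt\rho\,x_k\otimes a_{r_k}+Z',$$
where $Z'$ is standard Gaussian. Lemma 6 gives $I(\xi_k;V)\le45$.

Given $(h_k,r_k)$, the pilot slot carries no information about $\xi_k$. The chain rule and the capacity of the scalar Gaussian channel give
$$\bar J_k\le I(\xi_k;V)+I(r_k;V\mid\xi_k)+I(h_k;V\mid\xi_k,r_k)\le45+\log N+\tfrac12\log(1+\rho).$$
For fixed $r_k$, the signals (1) lie in a subspace of dimension $d+1$. So (7), whose proof does not use privacy, holds with $\Phi_{d+1}$ and all $\eta_k=0$. Therefore
$$\mathcal I_\theta(\mathcal V)\le CK\log(2d)\log(2N(1+\rho)),$$
and Lemma 7 completes the proof. ∎

## References

[1] X. Wei, T. Wang, R. Huang, C. Shen, J. Yang and H. V. Poor, "Differentially private wireless federated learning using orthogonal sequences," arXiv:2306.08280, 2023.

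[2] G. Zhu, Y. Wang and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," *IEEE Trans. Wireless Commun.*, 2020.

[3] R. Bassily, A. Smith and A. Thakurta, "Private empirical risk minimization: Efficient algorithms and tight error bounds," *FOCS*, 2014.

[4] J. Duchi, M. Jordan and M. Wainwright, "Minimax optimal procedures for locally private estimation," *J. Amer. Statist. Assoc.*, 2018.

[5] D. Liu and O. Simeone, "Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control," *IEEE J. Sel. Areas Commun.*, 2021.

[6] L. P. Barnes and A. Özgür, "Fisher information and mutual information constraints," arXiv:2102.05802, 2021.

[7] C.-Z. Lee, L. P. Barnes and A. Özgür, "Over-the-air statistical estimation," arXiv:2103.04014, 2021.

[8] T. Sery and K. Cohen, "On analog gradient descent learning over multiple access fading channels," *IEEE Trans. Signal Process.*, 2020.

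[9] M. Goldenbaum and S. Stańczak, "Robust analog function computation via wireless multiple-access channels," *IEEE Trans. Commun.*, 2013.

[10] I. Bjelaković, M. Frey and S. Stańczak, "Distributed approximation of functions over fast fading channels with applications to distributed learning and the max-consensus problem," arXiv:1907.03777, 2019.

[11] M. Dahl, Z. Chen and E. G. Larsson, "A unified framework for unbiased non-coherent over-the-air computation," arXiv:2605.28453, 2026.

[12] M. K. Banavar, A. D. Smith, C. Tepedelenlioglu and A. Spanias, "Distributed detection over fading MACs with multiple antennas at the fusion center," arXiv:1001.3173, 2010.

[13] A. Fujiwara and H. Imai, "A fibre bundle over manifolds of quantum channels and its application to quantum statistics," *J. Phys. A*, 2008.

[14] B. M. Escher, R. L. de Matos Filho and L. Davidovich, "General framework for estimating the ultimate precision limit in noisy quantum-enhanced metrology," *Nature Physics*, 2011.

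[15] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[16] M. Seif, R. Tandon and M. Li, "Wireless federated learning with local differential privacy," *ISIT*, 2020.

[17] C. Canonne, F. Su and S. Vadhan, "The randomness complexity of differential privacy," *ITCS*, 2025.

[18] N. P. Kalinin and R. Pagh, "Dithered Gaussian mechanism for randomness-efficient differential privacy," arXiv:2607.06320, 2026.

[19] J. Blocki, A. Blum, A. Datta and O. Sheffet, "The Johnson–Lindenstrauss transform itself preserves differential privacy," *FOCS*, 2012.

[20] B. Bash, D. Goeckel and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, 2013.

[21] M. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, 2016.

[22] R. Gold, "Maximal recursive sequences with 3-valued recursive cross-correlation functions," *IEEE Trans. Inf. Theory*, 1968.

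[23] G. Lindblad, "Completely positive maps and entropy inequalities," *Commun. Math. Phys.*, 1975.

[24] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[25] E. Aras, K.-Y. Lee, A. Pananjady and T. Courtade, "A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors," *ISIT*, 2019.

[26] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, 1975.
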